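# Pricing with time windows on sparse networks: conditional lower bounds for all exact algorithms and all MIP-based routines

Claude

*Autonomous unpublished manuscript*

**Keywords:** Arc routing; Column generation; Time windows; Mixed-integer programming; Computational complexity

## Abstract

On a network with $m$ edges, the pricing problem for capacitated arc routing is a mixed-integer program (MIP) with $O(m)$ variables, and it can be solved in time $2^{O(m)}$. Letchford and Oukil left open whether such a formulation survives the addition of time windows. We show that, under standard hypotheses, neither the formulation nor the running time does, when costs and travel times are unrelated and given in binary. The results hold on outerplanar networks of maximum degree three.

Under the randomised Exponential Time Hypothesis, the optimal running time is $2^{\Theta(m\log m)}$, and the problem cannot be reduced in time $2^{O(m)}$ to MIPs with $O(m)$ integer variables each. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time routine with access to a MIP solver can find an improving route using $O(m^{2-\varepsilon})$ integer variables in total, whatever they represent. This rests on an unconditional theorem about integer programming: a bounded feasible MIP with $k$ general integer variables has an optimal solution in an NP-recognisable list of $2^{O(k\log k)}$ candidates.

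## 1. Introduction

Road networks are sparse, and one would like the effort spent by an exact routing algorithm to reflect this. For the *capacitated arc routing problem* (CARP), Letchford and Oukil [1] showed that pricing over elementary routes needs only a constant number of variables per edge. They also noted that they could not do the same for the *CARP with time windows* (CARPTW). This paper explains why.

The *pricing problem* for the CARPTW has the following data. An undirected graph $G=(V,E)$ has a depot and a set $E_R$ of required edges. Every edge has a cost $c_e>0$ and an integer travel time $t_e>0$. Every required edge also has a demand $q_e$, a window $[a_e,b_e]$ and a price $\pi_e\ge0$. There is a capacity $Q$ and a horizon $T$.

A *route* is a closed walk that starts at the depot at time 0 and returns by time $T$, in which some traversals of required edges are declared to be services. Each service must begin within its window, and the total demand must not exceed $Q$. Waiting is free. A route is *elementary* if it services no edge twice. Its *reduced cost* is its traversal cost minus the prices of its services, and it is *improving* if this is negative.

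Any convincing negative answer to the question in [1] must allow the variables to mean anything at all. We therefore prove lower bounds for arbitrary algorithms and arbitrary encodings.

1. Under the Exponential Time Hypothesis, the existence of an improving route cannot be decided in time $2^{o(m\log m)}$, where $m=|E|$ (Theorem 1). This remains so if MIPs with $o(m\log m/\log\log m)$ integer variables are solved free of charge (Corollary 1).
2. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a polynomial-time routine that uses a MIP solver to *find* an improving route cannot make do with $O(m^{2-\varepsilon})$ integer variables over all its calls (Theorem 4). General integer variables, adaptive calls and the usual exponential families of constraints are allowed.

Time $2^{O(m\log m)}$ suffices, and so do $O(m^2)$ binary variables. The second bound is thus far larger than any argument from running times could give. We derive it from two results on integer programming that do not mention routing (Theorems 2 and 3). The hard instances have exponentially large horizons, and their cheapest paths differ from their quickest paths.

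Section 2 reviews earlier work. Section 3 contains the construction behind both bounds. Sections 4 and 5 treat running time and integer variables, respectively. Section 6 gives upper bounds, and Section 7 concludes.

All numbers are rational and encoded in binary, and logarithms have base 2. Exponential running times omit factors polynomial in the input length. We use the *Exponential Time Hypothesis* (ETH) in its randomised form: for some $c>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $2^{c\nu}$. The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ means that unsatisfiability has nondeterministic circuits of polynomial size. It would collapse the polynomial hierarchy [2].

## 2. Existing approaches

We first recall what is known about the routing problem, and then three ways of bounding the size of a formulation.

### 2.1. Time windows on road networks

Elementary pricing with time windows is strongly NP-hard (Dror [3]). Letchford et al. [4] and Ben Ticha et al. [5] developed algorithms that work on the road network itself and allow cheapest and quickest paths to differ. Letchford et al. [6] found formulations with $O(m)$ variables for several variants of the Steiner travelling salesman problem. Their formulation for the variant with time windows is larger, by a factor equal to the number of customers.

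### 2.2. The polyhedral approach

Hildebrand et al. [7], Cevallos et al. [8] and Schade et al. [9] bound the number of integer variables in extended formulations of given polytopes. The midpoint lemma of Lubin et al. [10] does the same for mixed-integer convex representations of a given set. These bounds are unconditional, but one must first fix the set to be represented. They do not cover a formulation that encodes routes non-linearly, or that uses the costs and prices to discard some of them. Nor do they cover methods that solve several MIPs.

### 2.3. The running-time approach

Reis and Rothvoss [11] gave a randomised algorithm that finds an integer point of a convex body in $\mathbb R^k$, or reports that none exists, in time $(\log 2k)^{O(k)}$ up to a polynomial factor. A lower bound on running time therefore bounds the number of integer variables. To exclude $O(m)$ variables, however, one must exclude time $2^{O(m\log\log m)}$. We know of no earlier bound of this strength for the pricing problem. We obtain one with detecting matrices, following their use by Bonamy et al. [12] and Knop et al. [13] for other problems.

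### 2.4. The certificate approach

Drucker [14] and Drucker et al. [15] showed that solutions to many independent satisfiability instances cannot be recovered from one short certificate, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Włodarczyk [16] studies the corresponding question for decision problems.

This approach handles binary variables, since $k$ of them form a certificate of $k$ bits. A single general integer variable, on the other hand, can hold polynomially many bits. Removing this obstacle is the main task of Section 5.

## 3. Running a circuit on a sparse network

Without time windows, an optimal route need not use any edge more than twice [1]. With time windows, the vehicle can be made to cross the same roads many times. We use each crossing to evaluate a Boolean circuit.

### 3.1. Batch instances

A *batch instance* consists of the following.

- A circuit of NOT gates and two-input AND gates, with one designated output. Its inputs are divided into *control* inputs and *free* inputs. Inputs and gates are called *wires*, and there are $d$ of them.
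- A sequence of $n$ *control words*, that is, settings of the control inputs.
- A possibly empty system of linear *linking equations*, with integer coefficients and one unknown per wire.

The circuit is run once for each control word. A *solution* specifies the free inputs in each run. Every run must output 1, and the wire values, summed over all runs, must satisfy the linking equations.

**Lemma 1.** *From a batch instance one can compute in polynomial time a vector $\alpha\in\mathbb Z^{d'}$, with $d'\le 2d$, and integers $l_i\le u_i$, with $l_n=u_n$, such that its solutions correspond to those of*
$$l_i\le\sigma_i\le u_i,\qquad \sigma_i=\alpha\cdot(x^1+\dots+x^i),\qquad x^i\in\{0,1\}^{d'}\qquad(i=1,\dots,n).\tag{1}$$
*The free inputs of run $i$ are among the components of $x^i$.*

**Proof.** For each run, take one binary variable per wire and one more per AND gate. Write $w=\neg u$ as $u+w=1$, and $w=u\wedge v$ as $u+v=2w+w'$. Add equations that fix the output and the control inputs. With $X_i=x^1+\dots+x^i$, the instance becomes
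$$Ax^i=y^i\quad(i=1,\dots,n),\qquad DX_n=g,$$
where $A$ does not depend on $i$.

Let the integer $B$ exceed the absolute value of every possible residual of these equations. An integer vector $r$ with all $|r_j|<B$ is zero exactly when $\sum_jB^jr_j=0$. Weighting the rows by powers of $B$ therefore gives equivalent scalar equations
$$\lambda\cdot x^i=\beta_i\quad(i=1,\dots,n),\qquad \mu\cdot X_n=\gamma.$$

Set $\Delta=n\|\mu\|_1+|\gamma|$ and $\alpha=(2\Delta+1)\lambda+\mu$, and let $s_i=(2\Delta+1)(\beta_1+\dots+\beta_i)$. As $|\mu\cdot X_i|\le\Delta$, we have $|\sigma_i-s_i|\le\Delta$ exactly when $\lambda\cdot X_i=\beta_1+\dots+\beta_i$. In that case $\sigma_i-s_i=\mu\cdot X_i$. It suffices to take $[l_i,u_i]=[s_i-\Delta,s_i+\Delta]$ for $i<n$, and $l_n=u_n=s_n+\gamma$. $\square$

### 3.2. The network

We now turn the intervals in (1) into time windows. Abboud et al. [17] used due dates in a related way, to chain subset sum instances. Here all stages share the same numbers, which keeps the network small.

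We may suppose that $n$ is even, by repeating the last interval if necessary. Let
$$M=1+2\max\{n\|\alpha\|_1,\ \max_i|l_i|,\ \max_i|u_i|\}.$$

Start with a path of $2d'$ edges. For $j=1,\dots,d'$, call its $(2j)$th edge *switch* $j$, and join the two ends of that edge by a new two-edge path, its *bypass*. Attach to the last vertex of the path an arm consisting of the consecutive edges $e_1,e_3,\dots,e_{n-1}$. Attach to the first vertex an arm consisting of $e_2,e_4,\dots,e_n$, and also an edge to the depot. Let $v_i$ be the end of $e_i$ that is farther from the switches. The graph is outerplanar, has maximum degree three, and has $4d'+n+1$ edges.

Times and costs are as follows, with $F$ to be fixed shortly.

| Edge | Time | Cost |
|---|---|---|
| Switch $j$ | $2M+\alpha_j$ | $2M-\alpha_j$ |
| Depot edge | $M$ | $M+F$ |
| Any other edge | $M$ | $M$ |

The *reference tour* goes from the depot to $v_1,v_2,\dots,v_n$ and back without waiting. Each of its legs is the simple path that avoids all switches. Let $\theta$ be its duration, and $\theta_i$ the time at which its $i$th leg enters $e_i$.

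The required edges are $e_1,\dots,e_n$. They have unit demands, and $Q=n$. Edge $e_i$ has the window $[\theta_i+l_i,\ \theta_i+u_i]$. Finally, put
$$T=\theta+l_n,\qquad C=\theta-l_n,\qquad \pi_{e_i}=C+1,\qquad F=(n-1)(C+1)/2.$$

**Proposition 1.** *This instance has $O(d+n)$ edges, and all its routes are elementary. It has an improving route if and only if the batch instance has a solution. Any improving route yields a solution in polynomial time.*

**Proof.** Each window is shorter than $M$, so no edge can be serviced twice. Since $\theta_{i+1}-\theta_i\ge M$, the windows are disjoint and occur in the order of their indices.

Given a solution of (1), alter the reference tour so that leg $i$ uses switch $j$ whenever $x^i_j=1$. Leg $i$ then enters $e_i$ at time $\theta_i+\sigma_i$, and can service it. The route returns at time $T$ and costs $2F+C$. Its reduced cost is $-1$.

Conversely, take an improving route. It uses the depot edge at least twice, at a cost exceeding $n-1$ prices. Hence it services all of $e_1,\dots,e_n$, necessarily in this order. Its cost is an integer smaller than $n(C+1)$, and so is at most $2F+C$.

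Define the *length* of an edge as its time plus its cost. The route has length at most
$$T+2F+C=2\theta+2F.$$
Cut it into legs at the visits to $v_1,\dots,v_n$ that belong to the services. A switch and its bypass both have length $4M$, so all simple paths between the ends of a leg have the same length. These lengths sum to $2\theta+2F$, the length of the reference tour.

Equality therefore holds throughout. Every leg is a simple path, and the total travel time is $T$, which leaves no time for waiting. Let $x^i$ record the switches used by leg $i$. The service of $e_i$ is either the last traversal of leg $i$ or the first traversal of leg $i+1$. It thus begins at time $\theta_i+\sigma_i$ or $\theta_i+\sigma_i+M$. The second is too late, because $|\sigma_i|,|u_i|<M/2$. So $l_i\le\sigma_i\le u_i$ for all $i$. $\square$

Since all routes are elementary, our lower bounds hold whether or not non-elementary routes are permitted. The proof also applies when there are no prices and one vehicle must service every required edge at cost at most $2F+C$. If we then replace the service of $e_i$ by a visit to $v_i$, with the window shifted by $M$, it applies to the Steiner travelling salesman problem with time windows and a return deadline.

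## 4. The time needed for pricing

In this section we encode a formula of size $N$ in a network with only $O(N/\log N)$ edges. We then draw the consequence for formulations.

### 4.1. Exact algorithms

We need the following result of Lindström [18]; see also [12]. For every $p\ge2$, one can construct in time polynomial in $p$ a 0–1 matrix with $p$ columns and $O(p/\log p)$ rows that is injective on $\{0,\dots,5\}^p$. It is called a *detecting matrix*.

**Theorem 1.** *Under ETH, no algorithm decides in time $2^{o(m\log m)}$ whether an improving route exists, even on outerplanar graphs of maximum degree three.*

**Proof.** Take a formula with at most three literals per clause, in which each variable occurs at most three times. Let $N$ be the number of variables plus the number of clauses. By the sparsification lemma [19] and the usual splitting of variables, ETH excludes time $2^{o(N)}$ for such formulas.

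*A linear system.* Introduce a binary unknown for each literal, and two binary slacks for each clause. Require that opposite literals sum to 1, and that the literals and slacks of each clause sum to 3. This gives a system $H\xi=h$ with $N$ rows, which has a binary solution exactly when the formula is satisfiable. The 0–1 matrix $H$ has at most five ones per row and four per column.

*Compressing the rows.* Divide the rows into at most $\lceil N^{1/3}\rceil$ *blocks* of at most $\lceil N^{2/3}\rceil$ rows each. Say that a column *meets* a block if it has a one there. Multiply each block of equations by a detecting matrix. Both $H\xi$ and $h$ have entries in $\{0,\dots,5\}$, so the resulting system $H'\xi=h'$ has the same binary solutions.

The matrix $H'$ has $O(N/\log N)$ rows and entries in $\{0,\dots,4\}$. Each row $\rho$ comes from a block $B(\rho)$, and $H'_{\rho j}=0$ unless column $j$ meets $B(\rho)$.

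*Grouping the columns.* A column meets at most four blocks, and a block is met by at most $5\lceil N^{2/3}\rceil$ columns. Greedy colouring therefore divides the columns into $n=O(N^{2/3})$ classes, such that no two columns of a class meet the same block.

*The circuit.* There is a free input $s_B$ for each block $B$. There is a control input $p_{BB'}$ for each pair of blocks, and there are four control inputs $p_{\rho1},\dots,p_{\rho4}$ for each row $\rho$ of $H'$. The output is 1 exactly when $s_B=s_{B'}$ for all pairs with $p_{BB'}=1$. The circuit also contains the gates $o_{\rho r}=p_{\rho r}\wedge s_{B(\rho)}$. It has $O(N/\log N)$ wires.

The $i$th control word sets $p_{BB'}=1$ exactly when some column of class $i$ meets both $B$ and $B'$. If a column $j$ of class $i$ meets $B(\rho)$, it sets exactly $H'_{\rho j}$ of the inputs $p_{\rho r}$ to 1. If no such column exists, it sets all four to 0. With superscripts denoting runs, the linking equations are
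$$\sum_{i=1}^n\sum_{r=1}^4o^i_{\rho r}=h'_\rho\qquad\text{for every row }\rho.\tag{2}$$

Run $i$ outputs 1 exactly when, for each column $j$ of class $i$, the inputs $s_B$ of the blocks met by $j$ share a common value $\xi_j$. These values can be chosen independently. The left side of (2) is then $\sum_jH'_{\rho j}\xi_j$. Hence the batch instance has a solution exactly when the formula is satisfiable.

Proposition 1 gives an equivalent pricing instance with $m=O(N/\log N)$, so that $m\log m=O(N)$. An algorithm with running time $2^{o(m\log m)}$ would contradict ETH. $\square$

### 4.2. Formulations with few variables

**Corollary 1.** *Under ETH, Theorem 1 remains true if the algorithm may write down MIPs, each with $o(m\log m/\log\log m)$ integer variables, and have them solved at no cost.*

**Proof.** Consider a MIP with $k$ integer variables. The projection of its linear relaxation onto those variables can be separated by linear programming. After the standard steps of bounding it and enlarging it slightly, we can apply the algorithm of [11], using binary search for the objective. This solves the MIP in time $(\log2k)^{O(k)}$ times a polynomial in its length.

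For the stated values of $k$, the first factor is $2^{o(m\log m)}$. The number and length of the MIPs are bounded by the running time of the algorithm. Polynomially many repetitions per call make the total error probability small, and we contradict Theorem 1. $\square$

This answers the question of [1] for binary data, assuming ETH. There is no formulation with $O(m)$ integer variables, even if it may have $2^{O(m)}$ constraints and continuous variables, may take time $2^{O(m)}$ to build, and need only reveal whether an improving route exists.

## 5. The number of integer variables needed for pricing

We now ask the routine to produce the route as well. The lower bound then becomes almost quadratic.

### 5.1. MIP-based routines

We consider MIPs of the form
$$\min\{c\cdot z+c'\cdot x:\ (z,x)\in P,\ z\in\mathbb Z^k\},$$
where $P$ is a rational polytope. They come from a fixed class, in which each MIP is described by a string. We make three assumptions, where "polynomial" refers to the length of that string.

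- **(A1)** The objective, and finite bounds on all variables, can be computed in polynomial time.
- **(A2)** Each constraint has polynomial length, and the statement that a given inequality is one of the constraints can be verified in NP.
- **(A3)** For a given $z\in\mathbb Z^k$, the remaining linear program in $x$ can be solved, or found infeasible, in polynomial time.

Explicitly written MIPs with bounded variables satisfy these assumptions. So do the usual branch-and-cut formulations. For (A3), it is enough that points with integral $z$ can be separated in polynomial time.

A *MIP-based routine* is a deterministic polynomial-time algorithm that may submit such MIPs to a solver, adaptively. The solver returns the part $z$ of an optimal solution, or reports infeasibility. The routine must be correct whichever optimal solution is returned. The number of integer variables that it *uses* is the sum of $k$ over its calls. By (A3), we may assume that $k\ge1$ in every call.

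A polynomial-time formulation, with any polynomial-time rule for reading off the route, is a routine that makes one call.

### 5.2. A short list of candidate solutions

We use the flatness theorem in the form given by Kannan and Lovász [20]. There is an integer constant $c_0\ge1$ with the following property. If a convex body in a space of dimension $e$ misses a translate of a full-rank lattice, then some non-zero linear function, integral on the lattice, varies by at most $c_0e^2$ over the body. Put
$$\ell(k)=2c_0k^2+1.$$

Dadush et al. [21] combined flatness with knowledge of the residues of a solution, modulo a small number, to obtain an exponential-time algorithm for integer programming. We borrow that combination to obtain certificates that can be checked in polynomial time.

**Theorem 2.** *For any class satisfying (A1)–(A3), one can assign to each MIP a set $\mathcal L\subseteq\mathbb Z^k$ such that:*

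*(a) given the MIP and $z$, the statement $z\in\mathcal L$ can be verified in NP;*

*(b) no two members of $\mathcal L$ are congruent modulo $\ell(k)$, so that $|\mathcal L|\le\ell(k)^k$;*

*(c) if the MIP is feasible, then $\mathcal L$ contains the integer part of an optimal solution.*

**Proof.** Write $\ell=\ell(k)$. Call $z\in\mathbb Z^k$ *feasible* if it extends to a point of $P$, and let $f(z)$ be the best objective value of an extension. We use the standard size estimates for rational polyhedra [22, Chapter 10].

The values $f(z)$ have polynomial length. Add $\sum_j\delta^jz_j$ to the objective, for a sufficiently small $\delta>0$ of polynomial length. The new objective has a unique optimal integer part $z^*$, which is also optimal for the old one. We work with the new objective from now on.

For feasible $z$, define
$$K(z)=\{u\in\mathbb R^k:\ (u,x)\in P\text{ and }c\cdot u+c'\cdot x\le f(z)\text{ for some }x\}.$$
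Let $\mathcal L$ consist of the feasible $z$ for which there are linearly independent vectors $w_1,\dots,w_k\in\mathbb Z^k$ such that, for each $j$,
$$|w_j\cdot(u-z)|\le\ell-1\quad\text{for all }u\in K(z)\text{ with }w_i\cdot(u-z)=0\ \ (i<j).\tag{3}$$
The encoding length of these vectors must not exceed a fixed polynomial, which is determined in the proof of (c).

*(a)* By (A3), we can test feasibility and compute $f(z)$. Condition (3) says that two inequalities are valid for a non-empty polytope. By linear programming duality, each has a proof that combines polynomially many constraints with multipliers of polynomial length. By (A2), such a proof can be verified in NP.

*(b)* Let $z,z'\in\mathcal L$ be congruent modulo $\ell$, with $f(z')\le f(z)$. Then $z'\in K(z)$. Take the vectors $w_j$ belonging to $z$. Each number $w_j\cdot(z'-z)$ is a multiple of $\ell$. By (3) and induction on $j$, each is zero. Hence $z'=z$.

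*(c)* The only integer point of $K(z^*)$ is $z^*$. The vertices of this polytope have polynomial length, so it is described by integer inequalities of polynomial length. Every other integer point violates one of these by at least 1. Hence there is an $\eta>0$ of polynomial length such that the closed $\eta$-neighbourhood $K^+$ of $K(z^*)$ contains no other integer point either.

Suppose that $w_1,\dots,w_{j-1}$ have been chosen. Let $U$ be their orthogonal complement, and put
$$\Lambda=\mathbb Z^k\cap U,\qquad S=(K^+-z^*)\cap U.$$
Then $S$ is a convex body in $U$ whose only point of $\Lambda$ is the origin. It therefore misses a coset of $2\Lambda$ in $\Lambda$. Apply the flatness theorem to that coset and double the function obtained. This gives a non-zero linear function on $U$, integral on $\Lambda$, that varies by at most $\ell-1$ over $S$.

A basis of $\Lambda$ extends to a basis of $\mathbb Z^k$. The function is therefore the restriction to $U$ of $u\mapsto w_j\cdot u$ for some $w_j\in\mathbb Z^k$. This vector is independent of its predecessors, and it satisfies (3) because $0\in S$.

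It remains to bound its size. The body $S$ contains a ball of radius $\eta$ in $U$, so the orthogonal projection $w_j^*$ of $w_j$ onto $U$ has norm at most $\ell/\eta$. These projections are the Gram–Schmidt vectors of the sequence $w_1,w_2,\dots$.

Subtract suitable integer multiples of $w_{j-1},\dots,w_1$ from $w_j$, in that order. This leaves the function on $U$ unchanged, and makes the coefficient of each $w_i^*$ with $i<j$ at most $1/2$ in absolute value. Then $\|w_j\|\le k\ell/\eta$, so $w_j$ has polynomial length. Thus $z^*\in\mathcal L$. $\square$

Note that membership of $\mathcal L$ does not prove optimality. It proves only that a solution is the best in its residue class.

### 5.3. The lower bound

The next lemma converts short lists into proofs of unsatisfiability. It is a version of Drucker's direct product theorem [14], with NP-recognisable lists in place of randomised algorithms. We prove it in the Appendix. For a string $\varphi$, let $\chi(\varphi)=1$ if $\varphi$ encodes a satisfiable formula, and $\chi(\varphi)=0$ otherwise.

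**Lemma 2.** *Let $t=t(s)\ge1$ be polynomially bounded. Suppose that each tuple $(\varphi_1,\dots,\varphi_t)$ of strings of length $s$ is assigned a list of at most $2^{t/1000}$ words in $\{0,1\}^t$, one of which is $\chi(\varphi_1)\cdots\chi(\varphi_t)$. If membership of these lists can be verified in NP, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

We can now show that integer variables offer essentially no economies of scale.

**Theorem 3.** *Let $\varepsilon>0$. Suppose that a MIP-based routine, given any $g$ satisfiable Boolean circuits of encoding length at most $p$, finds satisfying inputs for all of them using $O(g^{1-\varepsilon}p^{O(1)})$ integer variables. Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

**Proof.** Let $r=2^{15}$. Take $t=rg$ strings of length $s$, and divide them into $g$ groups of $r$. For each group, guess how many of its members are satisfiable, as in [14]. There are $(r+1)^g$ sequences of guesses.

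For each group, form a circuit whose input consists of $r$ marking bits and $r$ assignments. It accepts when the number of marked formulas equals the guess and each marked formula is satisfied by its assignment. Its length $p$ is polynomial in $s$. If the guess is right, the circuit is satisfiable, and every satisfying input marks exactly the satisfiable formulas.

Let $k$ be the routine's bound on integer variables for these $g$ circuits. Choose $g$ to be a polynomial in $s$ so large that
$$k\log(\ell(k)+1)\le g.$$

Call a run of the routine *admissible* if it respects the time bound, uses at most $k$ integer variables, and receives in answer to each call either "infeasible" or a member of the set $\mathcal L$ of that MIP. The answers need not be correct. Let the list consist of all words of marking bits output by admissible runs, over all sequences of guesses.

By Theorem 2(a), membership of the list can be verified in NP. For the right guesses, Theorem 2(c) provides an admissible run in which all answers are correct. So the list contains the true word.

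By Theorem 2(b), a call with $k'$ integer variables, where $1\le k'\le k$, has at most
$$\ell(k')^{k'}+1\le(\ell(k)+1)^{k'}$$
permitted answers. By induction on the remaining allowance of variables, each sequence of guesses has at most $(\ell(k)+1)^k\le2^g$ admissible runs. The list therefore has at most $(2r+2)^g\le2^{t/1000}$ words, and Lemma 2 applies. $\square$

**Theorem 4.** *Let $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no MIP-based routine that uses $O(m^{2-\varepsilon})$ integer variables finds an improving route whenever one exists. This holds even on outerplanar graphs of maximum degree three.*

**Proof.** We may assume that $\varepsilon<1$. Take $g$ satisfiable circuits of length at most $p$. Let $n=\lceil\sqrt g\rceil$, and repeat one circuit until there are $n^2$.

There is a universal circuit of size $p^{O(1)}$ that reads the description of a circuit from its control inputs and evaluates it on its free inputs. Take the conjunction of $n$ disjoint copies of it. Distribute the $n^2$ descriptions among $n$ control words, and impose no linking equations. The resulting batch instance is solvable, and any solution satisfies all the given circuits.

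Proposition 1 converts it into a pricing instance with $m=O(\sqrt g\,p^{O(1)})$. The assumed routine would therefore find the satisfying inputs using $O(g^{1-\varepsilon/2}p^{O(1)})$ integer variables. Now apply Theorem 3. $\square$

## 6. Matching upper bounds

The following simple bounds show that neither exponent can be improved. They also show that the conflict between cost and time is essential.

**Proposition 2.** *Pricing over elementary routes can be done in time $2^{O(m\log m)}$, and it has a polynomial-size formulation with $O(|E_R|\,m)$ binary variables and no other integer variables. If $c_e=t_e$ for all $e$, then time $3^{|E_R|}$ and $O(|E_R|\log m)$ binary variables suffice.*

**Proof.** Since waiting is free, we may assume that the walks before, between and after the services are simple paths. Each edge is then traversed at most $m+2$ times. By dynamic programming, compute the earliest arrival time for each combination of current vertex, set of serviced edges and vector of traversal counts. There are $2^{O(m\log m)}$ combinations, and each determines the load and the reduced cost.

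Such a route is specified by its sequence of directed services and the edge sets of its paths. This takes $O(|E_R|\,m)$ bits. A polynomial-size circuit checks the description and computes the reduced cost. Its gates can be modelled by continuous variables, because the usual linearisation fixes their values once the inputs are binary.

Now let $c_e=t_e$. The paths may be taken to be shortest paths, so the sequence of directed services specifies the route. This gives the smaller formulation.

For the running time, schedule partial routes as early as possible. Consider those that have just finished servicing a set $S$ and stand at a given vertex. Classify them by the last directed service that began at the opening of its window, if any, and by the set serviced before it. No waiting occurs after that service begins. Within a class, the cheapest part before it can be combined with the shortest part from it onwards, and the result dominates the whole class in both cost and time.

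Hence there are $O(|E_R|2^{|S|})$ undominated labels for $S$ and the given vertex. Summing over $S$ gives the stated time for the usual labelling algorithm. $\square$

## 7. Concluding remarks

Without time windows, elementary pricing needs only $O(m)$ binary variables and time $2^{O(m)}$. With time windows, and under the stated hypotheses, these become $m^{2-o(1)}$ integer variables and time $2^{\Theta(m\log m)}$. This is already so on a chain of triangles with a few paths attached.

The results concern exact pricing with binary data. When $T$ is polynomially bounded, dynamic programming takes time $2^{|E_R|}$, and our lower bounds do not apply. We have not settled whether $O(m)$ variables suffice in that case.

Two further questions arise. First, Theorem 4 requires the route itself. For formulations that reveal only the optimal value, we have only the weaker bound of Corollary 1. Closing this gap appears to be related to a conjecture of Włodarczyk [16, Conjecture 1]. Second, Theorem 3 applies to any problem into which many independent instances can be packed and their solutions recovered. It would be interesting to know which other multi-index formulations it shows to be essentially optimal.

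## Appendix

**Proof of Lemma 2.** As in [14], the idea is to condition on correct answers for an initial segment of the tuple.

Fix $s$ and a probability distribution $\mathcal D$ on strings of length $s$. Draw $\varphi_1,\varphi_1',\dots,\varphi_t,\varphi_t'$ independently from $\mathcal D$. For $0\le i\le t$, consider the $2^{t-i}$ tuples that begin with $\varphi_1,\dots,\varphi_i$ and have either $\varphi_j$ or $\varphi'_j$ in each later position $j$, counted with multiplicity. Let $V_i$ be the average, over these tuples, of the number of listed words that begin with $\chi(\varphi_1)\cdots\chi(\varphi_i)$.

We have $1\le V_i\le2^{t/1000}$. By telescoping, there is an $i\ge1$ with
$$\mathbb E\log(V_{i-1}/V_i)\le1/1000.$$

Fix this $i$. For a string $\varphi$ and a bit $b$, define $R_b(\varphi)$ in the same way as $V_i$, but with $\varphi$ in position $i$, and counting the words that begin with $\chi(\varphi_1)\cdots\chi(\varphi_{i-1})\,b$. The functions $R_0$ and $R_1$ do not depend on $\varphi_i$ or $\varphi_i'$. Put
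$$R=R_{\chi(\varphi_i)}(\varphi_i),\qquad W=R_{1-\chi(\varphi_i)}(\varphi_i),$$
and define $R'$ and $W'$ likewise from $\varphi_i'$. Then $R,R'\ge1$, and
$$V_i=R,\qquad 2V_{i-1}=R+W+R'+W'.$$

Let $Z=\log\bigl(V_{i-1}^2/(RR')\bigr)$. The inequality of arithmetic and geometric means gives $Z\ge0$. The symmetry between $\varphi_i$ and $\varphi'_i$ gives $\mathbb EZ\le2/1000$. By Markov's inequality, with probability at least $3/4$ we have $Z\le8/1000$, and hence $RR'\ge0.99V_{i-1}^2$.

Since $R+R'\le2V_{i-1}$, both $R$ and $R'$ then lie between $0.9V_{i-1}$ and $1.1V_{i-1}$, and $W\le0.2V_{i-1}$. In particular,
$$R\ge0.8R',\qquad W\le R'/4.$$

By averaging, we can fix all the strings except $\varphi_i$ so that these two inequalities still hold with probability at least $3/4$. Let $\tau$ be the resulting value of $R'$. On a set of strings $\varphi$ of $\mathcal D$-measure at least $3/4$, we then have
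$$\chi(\varphi)=0\ \Rightarrow\ R_0(\varphi)\ge0.8\tau,\qquad\qquad \chi(\varphi)=1\ \Rightarrow\ R_0(\varphi)\le\tau/4.$$

Take as advice $i$, $\tau$, the fixed strings and the bits $\chi(\varphi_1),\dots,\chi(\varphi_{i-1})$. Given this advice, $2^{t-i}R_0(\varphi)$ is the size of a set whose membership can be verified in NP.

For such a set and a given number $J$, the Arthur–Merlin protocol of Goldwasser and Sipser [23] accepts with high probability if the size is at least $J$, and rejects with high probability if it is at most $J/2$. Reduce its error below $2^{-s}$ and fix its random bits. We obtain a nondeterministic circuit that decides unsatisfiability correctly with $\mathcal D$-probability at least $3/4$. Its size is bounded by a polynomial in $s$ that does not depend on $\mathcal D$.

By the minimax theorem, there is a distribution on such circuits that is correct with probability at least $3/4$ on every string of length $s$. By the Chernoff and union bounds, the majority of some $O(s)$ of them is correct on all these strings. Majority is monotone, so the result is again a nondeterministic circuit of polynomial size. $\square$
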